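# The worst-case size of neural controllers in discounted Lipschitz stochastic control with a given initial state

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Discounted cost; Stationary feedback; Sigmoidal networks; Curse of dimensionality

**Abstract.** We study discounted infinite-horizon problems with a given initial state, a compact convex control set in $\mathbb R^m$, a bounded Lipschitz stage cost, Lipschitz dynamics, and bounded disturbances of dimension $r$. No convexity of the cost, differentiability, or transition density is assumed. Let $\beta$ be the discount factor and $\Lambda\ge1$ a Lipschitz constant of the dynamics in the state. We prove that a loss of at most $\varepsilon$ is attained by one stationary logistic network with one hidden layer, projected onto the control set, that has at most
$$m^2\exp\big((c+o(1))\ln^2(1/\varepsilon)\big)\ \text{ units},\qquad c=\frac{r\,\ln\max\{\Lambda,1/\beta\}}{2\ln^2\beta}.$$
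The bound does not involve the number of state variables. In the worst case over such problems, with unrestricted state and control dimensions, $c$ cannot be lowered, even if a different network is used at each stage.

## 1. Introduction

In a discounted stochastic control problem, one minimizes the expected sum of infinitely many geometrically weighted costs. The problem has three dimensions: the numbers $d$ of state variables, $m$ of controls, and $r$ of sources of uncertainty. These can be very different. A discretized river basin may have thousands of state variables and be driven by a few weather factors.

A common way to obtain a suboptimal solution is to represent a stationary closed-loop control function by a neural network. Gnecco and Sanguineti (2018) asked how large a sigmoidal network must be for this purpose. They identified a family of problems for which the number of parameters does not grow exponentially with $d$. Their argument first establishes high-order smoothness of the optimal control function and then applies an approximation theorem. In general, however, the optimal control function is not even continuous.

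Our aim is to answer their question, in the worst case, for all problems with Lipschitz dynamics, bounded Lipschitz costs, compact convex control sets, and bounded $r$-dimensional disturbances. As in their formulation, the initial state is given and the same continuous control function is used at all stages. The contributions are the following.

(a) We construct a near-optimal stationary look-up table whose size does not depend on $d$ and which tolerates small errors in closed loop (Theorems 3.1 and 3.2).

(b) We construct problems that are hard for every sufficiently small class of control functions (Theorem 4.1).

(c) We implement the table with one hidden layer and obtain an explicit bound on the number of units (Theorems 5.1 and 5.2).

(d) We prove a matching lower bound. For fixed integer $r$, and after a normalization by $m^2$, this gives the logarithm of the worst-case number of units with its exact leading constant (Theorems 5.3 and 5.4).

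Earlier bounds with mild dependence on $d$ require special structure. Feng and Lu (2025) assume spectral Barron coefficients and a large discount rate, in continuous time. He et al. (2026) assume a Fourier integrability condition on the policy to be matched, over a finite horizon. Jentzen et al. (2025) approximate $Q$-functions by deep networks, for finitely many controls and for data that small networks already approximate. Closest to our hypotheses, Bokanowski et al. (2026) prove convergence of neural feedback for finite-horizon Lipschitz problems with possibly degenerate noise. They point out that their result gives no rate in the size of the approximating class.

It is well known that a tree rooted at the initial state can be much smaller than a grid on the state space. See Kearns et al. (2002) for sparse sampling, Hsu et al. (2007) for covering numbers of reachable sets, and Pflug and Pichler (2026) for scenario trees. Our leading term is the logarithm of the size of such a tree. A tree, however, yields a discontinuous rule that needs the stage and the past disturbances. What is new here is that one continuous, memoryless, shallow network does as well, with the same leading constant.

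Networks also adapt to fixed sets of low dimension (Karnik et al., 2022; Nagler and Langer, 2026). Those results need a regular target function and a set known in advance. Here the target may be discontinuous, and the visited set depends on the network. Finally, Dong et al. (2019) used expanding dynamics to force complex policies, an idea that reappears in Section 4.

Section 2 states the problem. Section 3 studies the loss of piecewise-constant control functions, and Section 4 describes the hard problems. Section 5 gives the results on networks, which are discussed in Section 6. The theorems are proved in Appendix A, using two lemmas from Appendix B.

## 2. The discounted control problem

Consider the system
$$x_{t+1}=f(x_t,u_t,\xi_t),\qquad t=0,1,\dots,\qquad x_0=\hat x,$$
where $f:X\times U\times\Xi\to X$. The set $X\subseteq\mathbb R^d$ is closed, and $U\subset\mathbb R^m$ is nonempty, compact, and convex. The $\xi_t$ are independent and identically distributed in a compact subset $\Xi$ of a space with norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm. Let $\beta\in(0,1)$, and let $h$ be a Borel stage cost.

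**Problem P.** Minimize, over Borel functions $g:X\to U$, the cost
$$J^g(\hat x)=\mathbb E\sum_{t\ge0}\beta^t h(x_t,g(x_t),\xi_t).$$

We denote the infimum by $J^\circ(\hat x)$ and call $J^g(\hat x)-J^\circ(\hat x)$ the *loss* of $g$.

**Assumption 2.1.** There are real numbers $r,\Lambda,M\ge1$ such that, for all values of the arguments:

(i) $\operatorname{diam}U\le M$ and $|f(\hat x,u,\xi)-\hat x|\le M$;

(ii) for every $e\in(0,1]$, the set $\Xi$ contains an $e$-net of at most $(M/e)^r$ points;

(iii) $|f(x,u,\xi)-f(x',u',\xi')|\le\Lambda|x-x'|+M|u-u'|+M\|\xi-\xi'\|$;

(iv) $0\le h\le1$ and $|h(x,u,\xi)-h(x',u',\xi)|\le M(|x-x'|+|u-u'|)$.

Item (ii) holds for $[0,1]^r$ with the maximum norm and $M\ge2$. The law of the disturbances is arbitrary, and they may act on every state variable. Throughout,
$$\lambda:=\max\{\Lambda,1/\beta\},$$
and $K$ denotes an absolute constant that may change from line to line.

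Standard dynamic programming applies (Hernández-Lerma and Lasserre, 1996, Chapter 4). The function $J^\circ$ is the uniform limit of value iteration, and it is also the optimal cost over all nonanticipating rules. Moreover,
$$J^\circ(x)=\min_{u\in U}Q(x,u),\qquad Q(x,u):=\mathbb E\big[h(x,u,\xi)+\beta J^\circ(f(x,u,\xi))\big].$$
Put $A(x,u):=Q(x,u)-J^\circ(x)\in[0,1/(1-\beta)]$. Telescoping gives the usual performance difference identity (Kakade and Langford, 2002):
$$J^g(\hat x)-J^\circ(\hat x)=\mathbb E\sum_{t\ge0}\beta^tA(x_t,g(x_t)).\tag{1}$$

A *neural controller with $n\ge1$ units* is a function
$$g(x)=\operatorname{Pr}_U\Big(c_0+\sum_{i=1}^n c_i\,\sigma(v_i\cdot x+b_i)\Big),\qquad\sigma(s)=\frac1{1+\exp(-s)},$$
where $c_i\in\mathbb R^m$, $v_i\in\mathbb R^d$, $b_i\in\mathbb R$, and $\operatorname{Pr}_U$ is the Euclidean projection. It is bounded and continuous, and it has $n(d+m+1)+m$ parameters. We write $n(\varepsilon,\mathrm P)$ for the least $n$ with which a loss of at most $\varepsilon$ can be attained.

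## 3. Piecewise-constant control functions and their loss

Fix an integer $T\ge2$, which serves as an effective horizon. Set
$$B=\lceil100\,rTM\lambda\rceil,\qquad D=B^{\sqrt T},\qquad N=\lambda^{rT^2/2}(B^{13}D)^{rT},$$
and, for $0\le t<T$,
$$\delta_t=\frac{(t+1)\lambda^{t-T}}{B^7D},\qquad s_t=\frac{4\lambda^{t-T}}{B^5}.$$

The first result attaches a short list of good controls to each relevant state. It confines the state to the vicinity of a finite set, *however* the controls are selected from the lists. This freedom removes the circular dependence between a controller and the states it visits.

**Theorem 3.1.** *Under Assumption 2.1, there are sets $P_0\subseteq\dots\subseteq P_{T-1}\subseteq X$ of at most $N$ points, a partition of each $P_\tau$ into "clusters of level $\tau$", and a control $u_C\in U$ for each cluster $C$, with the following properties. Call a cluster $C$ of level $\tau$ available at $x$ if $\operatorname{dist}(x,C)\le s_\tau$.*

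*(i) At most $B^4$ clusters are available at any $x\in X$.*

*(ii) If a cluster $C$ of level at most $t<T$ is available at $x$, then $\beta^tA(x,u_C)\le4\beta^T/(1-\beta)$.*

*(iii) Let $t<T$ and $\xi_0,\dots,\xi_{t-1}\in\Xi$. Suppose that $x_0=\hat x$ and $x_{j+1}=f(x_j,u_{C_j},\xi_j)$ for $j<t$, where $C_j$ has level at most $j$ and is available at $x_j$. Then $\operatorname{dist}(x_t,P_t)\le\delta_t$.*

A sequence as in (iii) is called a *legal path of length $t$*.

Next we make a selection that depends on the state only through a few affine functions. Let $\ell_t$ be the integer power of two in $[s_t/(4D),\,s_t/(2D))$, and put
$$k=\lceil12rT^{3/2}\rceil,\qquad\eta=\ell_0B^{-8T},\qquad\zeta=\frac{\eta B^{-9T}}{\sqrt m},\qquad R=B^{3T}.$$
A *cell of side $\ell$* is a cube $\ell(z+[0,1)^k)$ with $z\in\mathbb Z^k$. The grids of sides $\ell_0\le\dots\le\ell_{T-1}$ are nested. Let $Z$ be the set of points of $[-R,R]^k$ whose coordinates are all at distance greater than $\eta/2$ from $\ell_0\mathbb Z$.

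**Theorem 3.2.** *Under Assumption 2.1, there are an affine map $L:\mathbb R^d\to\mathbb R^k$, a point $\bar u\in U$, and a function $\Phi=\bar u+\sum_{t<T}\Phi_t:\mathbb R^k\to U$ with the following properties.*

*(i) Each $\Phi_t$ is constant on the cells of side $\ell_t$, is nonzero on at most $3^kN$ of them, and satisfies $|\Phi_t|\le M$.*

*(ii) Every Borel $g:X\to U$ such that $|g(x)-\Phi(Lx)|\le\zeta$ whenever $Lx\in Z$ has loss at most $7T\beta^T/(1-\beta)^2$.*

## 4. A family of hard problems

Let $r$ be a positive integer, and let the disturbances be uniform on $[0,1]^r$, with the maximum norm. For $T\ge2$ put
$$q_j=\lfloor(T-1-j)\log_2\lambda\rfloor\quad(0\le j\le T-2),\qquad q=r\sum_jq_j.\tag{2}$$
Assume that $q\ge1$, and let $\alpha=1/(4rT^2q)$. The system will record $q_j$ binary digits of each coordinate of $\xi_j$. At stage $T$, the controller must evaluate a prescribed Boolean function $\varphi:\{0,1\}^q\to\{0,1\}$ of all these digits.

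**Digits.** Divide $[0,1]$ into $2^{q_j}$ equal intervals. The central part of each, of relative length $1-1/(2rT)$, is its *plateau*. Map each plateau to the $q_j$ binary digits of its index. Interpolate linearly between plateaus, and extend by constants at the two ends. Applying this map to every coordinate gives $E_j:[0,1]^r\to[0,1]^{rq_j}$.

**State.** The state consists of a clock and one or two registers in $[0,\alpha]^q$. The clock takes the values $\chi_t=(1-t/(T+1))^2$ for $0\le t\le T+1$. It starts at $\chi_0$, moves from $\chi_t$ to $\chi_{t+1}$, and stops at $\chi_{T+1}$. A register $z$ has blocks $z^0,\dots,z^{T-2}$, where $z^j$ has $rq_j$ coordinates. The registers are initially zero, and the transitions from $\chi_T$ and $\chi_{T+1}$ reset them to zero.

**Case $\beta\Lambda\ge1$.** Here the dynamics amplify the digits. Let $U=[0,\alpha]$. There is one register $z$. It ranges over $[0,\alpha\Lambda^{t-T}]^q$ at clock $\chi_t$ for $t\le T$, and it is zero at $\chi_{T+1}$. At clock $\chi_t$ with $t<T$, all blocks are multiplied by $\Lambda$, except that block $t$ (if $t\le T-2$) is set to $\alpha\Lambda^{t+1-T}E_t(\xi)$.

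**Case $\beta\Lambda<1$.** Here the cost forces the controller to amplify the digits. Let $U=[0,\alpha]^q$, with the same blocks. There are two registers $y,z$, each ranging over $[0,\alpha]^q$. Let $\rho(s)=\min\{1,\max\{0,3s-1\}\}$, applied coordinatewise. At clock $\chi_t$ with $t<T$:

- the new $y$ is zero, except that its block $t$ (if $t\le T-2$) is $\alpha\beta^{T-1-t}E_t(\xi)$;
- $z$ is unchanged, except that its block $t-1$ (if $t\ge1$) becomes $\alpha\rho(u^{t-1}/\alpha)$;
- if $t\ge1$, the stage cost is $|\beta^{T-t}u^{t-1}-y^{t-1}|$.

**Final cost.** In both cases, extend $\varphi$ to a $1$-Lipschitz function $[0,1]^q\to[0,1]$. The stage cost at clock $\chi_T$ is $|u_1-\alpha\varphi(z/\alpha)|$, where $u_1$ is the first coordinate of $u$. All costs not specified are zero. Call this problem $\mathrm P_\varphi$.

For $w\in\{0,1\}^q$, let $x^w$ be the state with clock $\chi_T$, with $z=\alpha w$, and with $y=0$ if $y$ is present. The *pattern* of $g:X\to U$ is the Boolean function $w\mapsto\mathbf 1\{g(x^w)_1>\alpha/2\}$.

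**Theorem 4.1.** *Each $\mathrm P_\varphi$ satisfies Assumption 2.1 with parameters $(r,\Lambda,3)$ and has optimal cost zero. Let $\mathcal G$ be a class of functions $X\to U$ with fewer than $\exp(2^q/8)$ patterns. Then there is a $\varphi$ such that every nonanticipating rule whose control at stage $T$ is $g(x_T)$, for some $g\in\mathcal G$, has cost at least $\beta^T/(96rT^2q)$ in $\mathrm P_\varphi$.*

## 5. The number of sigmoidal units

We first convert a table into a network. Two features of the bound matter. It is nearly linear in the number of occupied cells, and only a logarithm is raised to the power $k$.

**Theorem 5.1.** *Let $\Psi:\mathbb R^k\to\mathbb R^m$ be constant on the cells of side $\ell$, nonzero on at most $N'$ of them, and bounded in norm by $M$. For any $0<\eta\le\ell$ and $R,\zeta>0$, put*
$$H=\frac{RMk\sqrt{N'}}{\eta\zeta}\Big(K\ln\frac{2\ell}{\eta}\Big)^k.$$
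*There is a logistic network with one hidden layer of at most $Kk(1+H)^2\ln(2+H)$ units that is within $\zeta$ of $\Psi$ at every point of $[-R,R]^k$ whose coordinates are all at distance greater than $\eta/2$ from $\ell\mathbb Z$.*

**Theorem 5.2.** *Under Assumption 2.1, for every integer $T\ge2$ there is a stationary neural controller with loss at most $7T\beta^T/(1-\beta)^2$ whose number of units satisfies*
$$\ln n\le2\ln m+\frac r2\,T^2\ln\lambda+K\,rT^{3/2}\ln(rTM\lambda).\tag{3}$$

The state dimension is absent from (3). Even if $m$, $M$, and $\Lambda$ grow polynomially with $d$, the number of parameters is polynomial in $d$ for fixed $r$, $\beta$, and accuracy.

**Theorem 5.3.** *Let $r$ be a positive integer, let $T\ge2$, and suppose that $q$ in (2) is positive. There is a problem $\mathrm P_\varphi$ in which every neural controller with fewer than $2^q/(128q^2)$ units has loss at least $\beta^T/(96rT^2q)$. This holds for arbitrary real weights, and also when a different such controller is used at each stage. The problem has $d\le2q+1$ and $m\le q$, with $m=1$ if $\beta\Lambda\ge1$.*

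The two bounds match at leading order.

**Theorem 5.4.** *Fix $\beta\in(0,1)$, an integer $r\ge1$, $\Lambda\ge1$, and $M\ge3$. Let $\mathcal N(\varepsilon)$ be the supremum of $n(\varepsilon,\mathrm P)/m^2$ over all problems that satisfy Assumption 2.1, in all dimensions $d$ and $m$. Then*
$$\lim_{\varepsilon\to0}\frac{\ln\mathcal N(\varepsilon)}{\ln^2(1/\varepsilon)}=\frac{r\,\ln\max\{\Lambda,1/\beta\}}{2\ln^2\beta}.$$
*If $\beta\Lambda\ge1$, the same limit holds when the supremum is restricted to $m=1$.*

## 6. Discussion

For Lipschitz problems with a given initial state, the exponential dependence is on the dimension of the disturbance. At the leading order of Theorem 5.4, nothing is lost by requiring the controller to be stationary.

**Depth.** By Sauer's lemma, Theorem 4.1 applies to every class whose patterns have VC dimension at most $2^q/64$. A ReLU architecture with $W$ weights and depth $p$ has VC dimension $O(Wp\ln W)$ (Bartlett et al., 2019). On the problems of Section 4, a ReLU architecture of depth $\exp(o(\ln^2(1/\varepsilon)))$ therefore cannot improve the leading constant.

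**Gaussian disturbances.** Let $\xi$ be Gaussian in $\mathbb R^r$. Suppose that (iii) and (iv) hold, and that (i) holds at $\xi=0$. Conditioning $\xi$ on a cube of probability $1-p$ changes every cost by at most $p/(1-\beta)^2$. For $p=(1-\beta)^2\varepsilon/4$, the conditioned problem satisfies Assumption 2.1 with $M=O(\sqrt{\ln(1/\varepsilon)})$. By (3), the upper bound keeps its leading term.

**The two main restrictions are necessary.** First, fix $T$ with $q_0\ge1$ in Theorem 5.3 and let $r$ grow. Then an accuracy of order $r^{-2}$ requires a number of units exponential in $r$. Second, no bound like (3) holds uniformly over initial states. To see this, take $X=[0,1]^d$, $U=[0,1]$, $f(x,u,\xi)=x$, and $h=|u-\varphi(x)|$. A loss below $1/2$ from every vertex requires reproducing the Boolean function $\varphi$. For some $\varphi$, the count in the proof of Theorem 5.3 then gives $n\ge2^d/(128d^2)$.

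**What remains open.** Theorem 5.2 is an existence result and gives no training algorithm. The lower bound comes from counting, so costs with short descriptions may allow smaller networks. We do not know whether the factor $m^2$ can be removed. We also do not know the exact constant when $\beta\Lambda<1$ and $m$ is bounded.

## Appendix A. Proofs

The definitions in Section 3, together with $T\ge2$, give
$$N\le B^{8rT^2}<2^{B^3},\qquad T\le k\le B^2,\qquad B^{-T}\le\beta^T,\tag{4}$$
$$B\delta_t\le\ell_t\le1,\qquad2\ell_t/s_t\le1/D,\qquad1/\eta\le B^{13T}.\tag{5}$$

### Proof of Theorem 3.1

*Construction.* Put $\kappa=B^3$ and $P_0=\{\hat x\}$. Suppose that $P_t$ has been constructed and has at most $N<2^\kappa$ points. Apply Lemma B.1 with $s=4s_t$. It partitions $P_t$ into clusters of at most $\kappa$ colors. Each cluster $C$ lies within $4\kappa s_t$ of a center $p_C\in C$, and distinct clusters of one color are more than $4s_t$ apart. Let $u_C$ minimize $Q(p_C,\cdot)$.

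For $x\in X$, let $\mathcal L_t(x)$ be the set of clusters $C$, of any level $\tau\le t$, with $\operatorname{dist}(x,C)\le2s_\tau$. It contains at most one cluster of each level and color. Hence
$$|\mathcal L_t(x)|\le\kappa T\le B^4.\tag{6}$$

If $t\le T-2$, put $e_t=\lambda^{t+1-T}/(MB^7D)$ and let $\Xi_t$ be an $e_t$-net given by Assumption 2.1(ii). Define
$$P_{t+1}=P_t\cup\{f(p,u_C,\xi):\ p\in P_t,\ C\in\mathcal L_t(p),\ \xi\in\Xi_t\}.$$
Then
$$|P_{t+1}|\le2B^4\big(M^2B^7D\lambda^{T-1-t}\big)^r|P_t|\le\big(B^{13}D\lambda^{T-1-t}\big)^r|P_t|.$$
Multiplying these bounds shows that $|P_{t+1}|\le N$, so the construction can continue.

*(i)* This follows from (6) with $t=T-1$.

*(ii)* Let $\psi(s)=\sum_{j\ge0}\beta^j\min\{1,M\Lambda^js\}$. Since $\psi(s)=\min\{1,Ms\}+\beta\psi(\Lambda s)$, value iteration preserves the modulus of continuity $\psi$. Thus $J^\circ$ and each $Q(\cdot,u)$ have this modulus. As $A(p_C,u_C)=0$, we obtain $A(x,u_C)\le2\psi(|x-p_C|)$.

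Availability gives $M|x-p_C|\le5M\kappa s_t\le\lambda^{t-T}/B$. Using $\Lambda\le\lambda$ and $\beta\lambda\ge1$, we conclude that
$$\beta^t\psi(|x-p_C|)\le\frac1B\sum_{i=t}^{T-1}\beta^i\lambda^{i-T}+\frac{\beta^T}{1-\beta}\le\frac{2\beta^T}{1-\beta}.$$

*(iii)* We use induction on $t$; the case $t=0$ is clear. Let $t\le T-2$, let $p\in P_t$ satisfy $|x_t-p|\le\delta_t$, and let $\tau\le t$ be the level of $C_t$. We claim that some $p'\in P_t$ satisfies
$$|x_t-p'|\le\delta_t\quad\text{and}\quad C_t\in\mathcal L_t(p').$$
If $s_\tau\ge\delta_t$, then $\operatorname{dist}(p,C_t)\le\delta_t+s_\tau\le2s_\tau$, and we take $p'=p$. If $s_\tau<\delta_t$, we take a point $p'\in C_t\subseteq P_\tau\subseteq P_t$ within $s_\tau$ of $x_t$. This proves the claim.

Choose $\xi\in\Xi_t$ within $e_t$ of $\xi_t$. The point $f(p',u_{C_t},\xi)$ belongs to $P_{t+1}$, and its distance from $x_{t+1}$ is at most $\Lambda\delta_t+Me_t\le\delta_{t+1}$. ∎

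### Proof of Theorem 3.2

Translate the state so that $\hat x=0$. By Assumption 2.1(i) and (iii), every state reachable before stage $T$ has norm at most $MT\Lambda^T\le B^{2T}$. Fix the objects of Theorem 3.1.

*Step 1: a random affine map.* Let $Lx=\Pi x+\theta$. Here $\Pi$ is a $k\times d$ matrix of independent standard Gaussian entries, and $\theta$ is independent and uniform on $[0,\ell_0)^k$. Maps of this kind are standard in nearest-neighbor search (Datar et al., 2004; Indyk and Naor, 2007).

Fix the disturbances and a legal path of length $t<T$. Let $u=(u_0,\dots,u_{t-1})$ be its controls and $x$ its endpoint. For $v\in U^t$, let $x(v)$ be the endpoint under the controls $v$ and the same disturbances. None of these objects depends on $L$. We show that each of the following events fails with probability at most $B^{-6T}$.

- **(E1)** Some $p\in P_t$ satisfies $|Lx-Lp|_\infty\le\ell_t$.
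- **(E2)** $|\Pi x|_\infty\le B^{2T+1}$.
- **(E3)** For all $\tau<T$ and $p\in P_\tau$, if $|Lx-Lp|_\infty\le2\ell_\tau$, then $|x-p|\le s_\tau$.
- **(E4)** Every coordinate of $Lx$ is at distance greater than $\eta$ from $\ell_0\mathbb Z$.
- **(E5)** $|Lx(v)-Lx|_\infty\le\eta/2$ for all $v\in\mathcal V:=\{v\in U^t:\ |v_j-u_j|\le\zeta\text{ for all }j\}$.

For a fixed vector $z$, the Gaussian tail bound gives
$$\mathbb P(|\Pi z|_\infty>B|z|)\le2k\exp(-B^2/2)\le B^{-6T}.$$
This proves the claim for (E2). By Theorem 3.1(iii) and (5), it also proves it for (E1).

If $|x-p|>s_\tau$, each coordinate of $\Pi(x-p)$ lies in $[-2\ell_\tau,2\ell_\tau]$ with probability at most $2\ell_\tau/s_\tau\le1/D$. The coordinates are independent. Thus (E3) fails with probability at most $TND^{-k}\le TB^{-4rT^2}\le B^{-6T}$.

Because of the uniform shift, (E4) fails with probability at most $2k\eta/\ell_0\le B^{-6T}$.

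For (E5), note that $v\mapsto x(v)$ has Euclidean Lipschitz constant at most $M\Lambda^T\sqrt T$. We use the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11). It states that if all increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other. For standard Gaussian vectors $\gamma\in\mathbb R^d$ and $\gamma'\in\mathbb R^{mt}$, it gives
$$\mathbb E\sup_{v\in\mathcal V}\gamma\cdot(x(v)-x)\le M\Lambda^T\sqrt T\ \mathbb E\sup_{v\in\mathcal V}\gamma'\cdot(v-u)\le M\Lambda^TT^{3/2}\sqrt m\,\zeta.$$
The process is symmetric and vanishes at $v=u$, so taking absolute values at most doubles this bound. Sum over the rows of $\Pi$ and apply Markov's inequality. Then (E5) fails with probability at most
$$4kM\Lambda^TT^{3/2}\sqrt m\,\zeta/\eta\le B^{T+4}B^{-9T}\le B^{-6T}.$$

*Step 2: choice of $L$.* Call a disturbance sequence *good* for $L$ if (E1)–(E5) hold for all of its legal paths. This is a jointly Borel condition, because there are finitely many cluster sequences, $f$ is continuous, and $\mathcal V$ is compact.

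By Theorem 3.1(i), a fixed disturbance sequence has at most $\sum_{t<T}B^{4t}\le B^{4T}$ legal paths. It therefore fails to be good with probability at most $5B^{-2T}\le\beta^T$. By Fubini's theorem, we can fix $L$ so that the disturbances are good with probability at least $1-\beta^T$.

*Step 3: the table.* For each $\tau<T$ and $p\in P_\tau$, mark at level $\tau$ the cell of side $\ell_\tau$ that contains $Lp$, together with its $3^k-1$ neighbors. For each marked cell, choose one point $p$ that marked it. Assign to the cell the control $u_C$ of the level-$\tau$ cluster containing $p$.

Fix $\bar u\in U$. For $0\le t\le T$, let $\Psi_t(y)$ be the control assigned at the smallest level $\tau\ge t$ at which the cell of $y$ is marked. If there is no such level, let $\Psi_t(y)=\bar u$. Put $\Phi=\Psi_0$ and $\Phi_t=\Psi_t-\Psi_{t+1}$. Since the grids are nested, $\Phi_t$ is constant on cells of side $\ell_t$. It vanishes outside the cells marked at level $t$, and $|\Phi_t|\le\operatorname{diam}U$. This proves (i).

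*Step 4: loss of the table.* Let $\pi=\Phi\circ L$, and let $(x_t)$ be its trajectory under good disturbances. Suppose that the path up to $x_t$ is legal, where $t<T$. By (E1), the cell of $Lx_t$ is marked at level $t$. So $\pi(x_t)$ is assigned at some level $\tau\le t$, by a point $p\in P_\tau$ with $|Lx_t-Lp|_\infty\le2\ell_\tau$. By (E3), the cluster of $p$ is available at $x_t$.

By induction, the path is legal and Theorem 3.1(ii) applies at every $t<T$. In (1), the bad disturbances and the stages $t\ge T$ each contribute at most $\beta^T/(1-\beta)^2$. Hence
$$J^\pi(\hat x)-J^\circ(\hat x)\le\frac{4T\beta^T}{1-\beta}+\frac{2\beta^T}{(1-\beta)^2}.\tag{7}$$

*Step 5: perturbation.* Let $g$ be as in (ii), and let $(\tilde x_t)$ be its trajectory under the same good disturbances. We claim that $|g(\tilde x_t)-\pi(x_t)|\le\zeta$ for all $t<T$.

If this holds at all earlier stages, (E5) gives $|L\tilde x_t-Lx_t|_\infty\le\eta/2$. By (E2) and (E4), the point $L\tilde x_t$ then lies in $Z$ and in the same cell of side $\ell_0$ as $Lx_t$. So $\Phi(L\tilde x_t)=\pi(x_t)$, and the claim follows from the hypothesis on $g$.

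Before stage $T$, the two stage costs thus differ by at most $M(1+MT\Lambda^T)\zeta\le\beta^T$. Adding the contributions of the bad disturbances and of the later stages gives
$$J^g(\hat x)\le J^\pi(\hat x)+\frac{3\beta^T}{1-\beta}.$$
Together with (7) and $4T+5\le7T$, this proves (ii). ∎

### Proof of Theorem 4.1

*The assumptions.* In both cases $f$ maps into $X$, and items (i) and (ii) are immediate. For (iii) and (iv), it suffices to vary one argument at a time.

The map $E_j$ has Lipschitz constant at most $2rT2^{q_j}\sqrt q$. It is multiplied by $\alpha\lambda^{j+1-T}\le\alpha2^{-q_j}$, so $f$ is $1$-Lipschitz in $\xi$. It is $3$-Lipschitz in $u$. For a fixed clock value, $f$ is $\Lambda$-Lipschitz in $x$, and $h$ is $1$-Lipschitz in $x$ and in $u$.

Two different clock values are at least $(T+1)^{-2}$ apart, and a transition reduces their distance by at least $(T+1)^{-2}$. The register parts of any two states differ by at most $\alpha\sqrt{2q}\le(T+1)^{-2}$. Also $0\le h\le\alpha\sqrt q\le(T+1)^{-2}$. Hence $f$ and $h$ are $1$-Lipschitz in $x$ across different clock values.

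*The optimal cost.* Choose $u_1=\alpha\varphi(z/\alpha)$ at stage $T$. In the second case, also choose $u^{t-1}=\beta^{t-T}y^{t-1}=\alpha E_{t-1}(\xi_{t-1})$ at the stages $1\le t<T$. These controls are feasible and have cost zero.

*The lower bound.* Draw $\varphi$ uniformly at random. By Hoeffding's inequality, it differs from a given pattern at fewer than $2^q/4$ points with probability at most $\exp(-2^q/8)$. So some $\varphi$ differs from every pattern of $\mathcal G$ at $2^q/4$ points or more. Fix this $\varphi$ and any $g\in\mathcal G$.

With probability at least $1/2$, all coordinates of $\xi_0,\dots,\xi_{T-2}$ fall in plateaus. Conditionally on this event, $w=(E_j(\xi_j))_j$ is uniform on $\{0,1\}^q$. Thus, with probability at least $1/8$, the word $w$ is Boolean and the pattern of $g$ differs from $\varphi$ at $w$. On this event there are two possibilities.

If $x_T=x^w$, the discounted cost at stage $T$ is at least $\alpha\beta^T/2$.

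If $x_T\ne x^w$, we are in the second case. At some stage $1\le t<T$, a coordinate of $u^{t-1}$ then differed from the corresponding coordinate of $\alpha w$ by more than $\alpha/3$. The discounted cost at that stage is at least $\beta^t\beta^{T-t}\alpha/3=\alpha\beta^T/3$.

The expected cost is therefore at least $\alpha\beta^T/24=\beta^T/(96rT^2q)$. ∎

### Proof of Theorem 5.1

The statement is invariant under a common rescaling of $\ell$, $\eta$, and $R$, so we take $\ell=1$. Let $c_z$ be the value of $\Psi$ on the cell with index $z$. Convolve $\Psi$, in each coordinate, with the triangular probability density on $[-\eta/2,\eta/2]$. The result $F$ is continuous and equals $\Psi$ at the points specified in the theorem. Its Fourier transform is
$$\hat F(\omega)=(2\pi)^{-k}c(\omega)\prod_{j=1}^k\phi(\omega_j),\qquad c(\omega)=\sum_zc_z\exp(-i\omega\cdot z),$$
where
$$|\phi(s)|\le\min\{1,2/|s|\}\,\min\{1,16/(\eta s)^2\}.$$
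Splitting the following sums at $|s+2\pi l|=4/\eta$ gives, uniformly in $s$,
$$\sum_{l\in\mathbb Z}|\phi(s+2\pi l)|\le K\ln\frac2\eta,\qquad\sum_{l\in\mathbb Z}|s+2\pi l|\,|\phi(s+2\pi l)|\le\frac K\eta.$$

The function $c$ is $2\pi$-periodic in each coordinate. By the Cauchy–Schwarz inequality and Parseval's identity, the mean of $|c|$ over a period is at most $(\sum_z|c_z|^2)^{1/2}\le M\sqrt{N'}$. Decomposing $\mathbb R^k$ into periods shows that $\hat F$ is integrable and that
$$\int|\omega|_1|\hat F(\omega)|\,d\omega\le M\sqrt{N'}\,\frac k\eta\Big(K\ln\frac2\eta\Big)^k.$$
Lemma B.2 completes the proof. ∎

### Proof of Theorem 5.2

Take $L$ and $\Phi$ from Theorem 3.2. Apply Theorem 5.1 to each $\Phi_t$, with $N'=3^kN$ and accuracy $\zeta/T$. Add the resulting networks and the constant $\bar u$. Since $\ell_t\mathbb Z\subseteq\ell_0\mathbb Z$, the sum $G$ is within $\zeta$ of $\Phi$ on $Z$.

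The function $g=\operatorname{Pr}_U\circ\,G\circ L$ is a neural controller, because $L$ is affine. The projection is nonexpansive and $\Phi$ takes values in $U$. So Theorem 3.2(ii) applies and gives the bound on the loss.

It remains to count the units. By (5), we have $\ln(2\ell_t/\eta)\le B^2$ and $R/(\eta\zeta)\le\sqrt m\,B^{38T}$. By (4), each application of Theorem 5.1 therefore has $H\le\sqrt{mN}\,B^{Kk}$. Since $\ln N\le B^3$ and $\ln m\le m$, the total number of units is at most $m^2NB^{Kk}$. Finally,
$$\ln N=\tfrac r2T^2\ln\lambda+rT(13+\sqrt T)\ln B,\qquad k\le13rT^{3/2},\qquad\ln B\le K\ln(rTM\lambda).$$
These estimates give (3). ∎

### Proof of Theorem 5.3

We count patterns by the substitution of Bartlett and Williamson (1996). Projection onto the box $U$ does not change whether the first output exceeds $\alpha/2$. Since $x^w$ is affine in $w$, the pattern of a controller with $n$ units indicates the positivity of an expression
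$$a_0+\sum_{i=1}^n\frac{a_i}{1+V_{i0}\prod_{l=1}^qV_{il}^{w_l}},\qquad V_{il}>0.$$
Multiply by the positive denominators. For each $w$, this gives a polynomial of degree at most $W$ in $W=n(q+2)+1\le4qn$ variables.

We use the following form of Warren's bound (Anthony and Bartlett, 1999, Theorem 8.3; Bartlett et al., 2019). If $S\ge W$, then $S$ polynomials of degree at most $\Delta$ in $W$ real variables have at most $2(2\mathrm eS\Delta/W)^W$ positivity patterns.

If $n<2^q/(128q^2)$, then $W\le2^q$, and the number of patterns is at most
$$2(2\mathrm e\,2^q)^W\le\exp(4qW)\le\exp(16q^2n)<\exp(2^q/8).$$
Apply Theorem 4.1 with the largest such $n$. That theorem restricts only the function used at stage $T$, so it also covers stage-dependent controllers. ∎

### Proof of Theorem 5.4

For the upper bound, take the least $T\ge2$ with $7T\beta^T/(1-\beta)^2\le\varepsilon$. Then $T\sim\ln(1/\varepsilon)/\ln(1/\beta)$, and (3) gives $\ln\mathcal N(\varepsilon)\le(1+o(1))\frac r2T^2\ln\lambda$.

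For the lower bound, (2) gives $q\ln2=\frac r2T^2\ln\lambda+O(T)$. Take the largest $T$ with $q\ge1$ and $\beta^T/(96rT^2q)>\varepsilon$. Again $T\sim\ln(1/\varepsilon)/\ln(1/\beta)$. Theorem 5.3 and $m\le q$ give $\mathcal N(\varepsilon)\ge2^q/(128q^4)$, whose logarithm has the same leading term. When $\beta\Lambda\ge1$, these problems have $m=1$. ∎

## Appendix B. Two auxiliary lemmas

Both lemmas are known in substance. We prove the forms used above. The first is the ball-growing decomposition of Awerbuch and Peleg (1990) and Linial and Saks (1993).

**Lemma B.1.** *Let $\kappa$ be a positive integer, $P$ a metric space with fewer than $2^\kappa$ points, and $s>0$. Then $P$ has a partition into clusters of at most $\kappa$ colors such that each cluster lies within $\kappa s$ of one of its points, and distinct clusters of the same color are more than $s$ apart.*

*Proof.* To produce one color, let $S$ be the set of points not yet in a cluster. Pick $p\in S$, and let $S_j$ be the set of points of $S$ within $js$ of $p$. Take the least $j\ge0$ with $|S_{j+1}|\le2|S_j|$. Then $2^j\le|S_j|$, so $j<\kappa$. Declare $S_j$ a cluster, delete $S_{j+1}$ from $S$, and repeat until $S$ is empty.

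The clusters obtained are more than $s$ apart. They contain at least half of the points that were initially in $S$. After $\kappa$ colors, no point remains. ∎

The second is a vector-valued uniform version of Barron's theorem (Barron, 1992, 1993).

**Lemma B.2.** *Let $F(y)=\int\exp(i\omega\cdot y)\hat F(\omega)\,d\omega$ map $\mathbb R^k$ to $\mathbb R^m$, where $\hat F$ is integrable and $\Gamma=\int|\omega|_1|\hat F(\omega)|\,d\omega<\infty$. For all $R,\zeta>0$, some logistic network with one hidden layer of at most $Kk(1+R\Gamma/\zeta)^2\ln(2+R\Gamma/\zeta)$ units is within $\zeta$ of $F$ on $[-R,R]^k$.*

*Proof.* We may assume that $\Gamma>0$. Put $v=\omega/|\omega|_1$ and $F_\omega(s)=\operatorname{Re}\big(\hat F(\omega)\exp(i|\omega|_1s)\big)$. On the cube,
$$F(y)=c_0+\int\!\!\int_{-R}^RF_\omega'(b)\,\mathbf 1\{v\cdot y\ge b\}\,db\,d\omega,\qquad|F_\omega'|\le|\omega|_1|\hat F(\omega)|.$$

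Replace the indicator by $\sigma(a(v\cdot y-b))$, with $a=8\Gamma/\zeta$. Since $\int|\sigma(s)-\mathbf 1\{s\ge0\}|\,ds\le2$, this changes the function by at most $\zeta/4$. The new function has the form
$$G(y)=c_0+\mathbb E\big[Y\sigma(a(v\cdot y-b))\big],\qquad|Y|\le V:=2R\Gamma,$$
where $\omega$ has density $|\omega|_1|\hat F(\omega)|/\Gamma$ and $b$ is uniform on $[-R,R]$.

Let $G_n$ be the corresponding average over $n\ge16V^2/\zeta^2$ independent samples. For each $y$, we have $\mathbb E|G_n(y)-G(y)|\le V/\sqrt n\le\zeta/4$. The bounded-differences inequality then gives
$$\mathbb P\big(|G_n(y)-G(y)|>\zeta/2\big)\le\exp\big(-n\zeta^2/(32V^2)\big).$$

The function $G_n-G$ is $(Va/2)$-Lipschitz in the maximum norm. The cube has a $\zeta/(2Va)$-net of at most $(1+8V^2/\zeta^2)^k$ points. If also $n>32k(V/\zeta)^2\ln(1+8V^2/\zeta^2)$, some sample has error at most $\zeta/2$ on the net. For this sample, $|G_n-G|\le3\zeta/4$ on the whole cube, and hence $|G_n-F|\le\zeta$. ∎

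## References

Anthony, M., Bartlett, P.L., 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Awerbuch, B., Peleg, D., 1990. Sparse partitions. In: Proc. 31st IEEE FOCS, 503–513.

Barron, A.R., 1992. Neural net approximation. In: Proc. 7th Yale Workshop on Adaptive and Learning Systems, 69–72.

Barron, A.R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 930–945.

Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A., 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. 20 (63), 1–17.

Bartlett, P.L., Williamson, R.C., 1996. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. Neural Comput. 8, 625–628.

Bokanowski, O., Chassagneux, J.-F., Scaratti, M., Warin, X., 2026. Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254.

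Datar, M., Immorlica, N., Indyk, P., Mirrokni, V.S., 2004. Locality-sensitive hashing scheme based on p-stable distributions. In: Proc. 20th Symposium on Computational Geometry, 253–262.

Dong, K., Luo, Y., Ma, T., 2019. On the expressivity of neural networks for deep reinforcement learning. arXiv:1910.05927.

Feng, Y., Lu, J., 2025. Solution theory of Hamilton–Jacobi–Bellman equations in spectral Barron spaces. arXiv:2503.18656.

Gnecco, G., Sanguineti, M., 2018. Neural approximations in discounted infinite-horizon stochastic optimal control problems. Eng. Appl. Artif. Intell. 74, 294–302.

He, G., Filipović, D., Gonon, L., 2026. Random feature neural networks for stochastic optimal control. arXiv:2611.30804.

Hernández-Lerma, O., Lasserre, J.B., 1996. *Discrete-Time Markov Control Processes*. Springer.

Hsu, D., Lee, W.S., Rong, N., 2007. What makes some POMDP problems easy to approximate? In: Advances in Neural Information Processing Systems 20.

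Indyk, P., Naor, A., 2007. Nearest-neighbor-preserving embeddings. ACM Trans. Algorithms 3 (3), Article 31.

Jentzen, A., Kleinberg, K., Kruse, T., 2025. Deep neural networks can provably solve Bellman equations for Markov decision processes without the curse of dimensionality. arXiv:2506.22851.

Kakade, S., Langford, J., 2002. Approximately optimal approximate reinforcement learning. In: Proc. 19th ICML, 267–274.

Karnik, S., Wang, R., Iwen, M., 2022. Neural network approximation of continuous functions in high dimensions with applications to inverse problems. arXiv:2208.13305.

Kearns, M., Mansour, Y., Ng, A.Y., 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn. 49, 193–208.

Linial, N., Saks, M., 1993. Low diameter graph decompositions. Combinatorica 13, 441–454.

Nagler, T., Langer, S., 2026. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

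Pflug, G.Ch., Pichler, A., 2026. Approximation of multistage stochastic processes. arXiv:2611.35763.

Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.
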